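\documentclass[journal]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lema}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{A Harmonic Law for the Number of Sources in Decomposition based Metric Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decomposition based transfer distance metric learning (DTDML) writes a target metric as a linear combination of the eigenprojections of several source metrics. This paper asks how many well chosen sources are needed to represent $T$ arbitrary target metrics on $\R^d$. One source per target is enough, and about $d/2$ sources span all symmetric matrices. We prove that the true number $m$ combines these two bounds harmonically: $1/m=(1+o(1))(1/T+2/d)$ as $d\to\infty$, uniformly in $T$. For example, any $d/2$ metrics are represented exactly by $d/4+O(\sqrt d)$ sources. No relation among the targets is assumed, and the sources can be taken arbitrarily close to any prescribed metric. On an open set of targets, the optimal number is determined to within one. The same law holds for approximation with vanishing relative error, whereas nonnegative coefficients require $T$ sources in the worst case. The proof uses a finite affine plane to construct a regular zero of a bilinear map. Its Hermitian version shows that $(1+o(1))Td/(d+T)$ projective measurements determine the expectations of any $T$ observables on $\mathbb{C}^d$, which is asymptotically optimal.
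\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{A}{} Mahalanobis metric on $\R^d$ has $d(d+1)/2$ parameters, which is too many for a task with few labels. Luo, Liu, Tao and Xu~\cite{LLTX} reduce this number by borrowing eigenvectors from $m$ source metrics. Their method, DTDML, looks for the target among the matrices $\sum_r\theta_ru_ru_r^\top$, where $u_r$ runs over the $md$ source eigenvectors and the coefficients $\theta_r$ may have either sign.

A library of source metrics is most useful when it can be reused. It is therefore natural to ask for the capacity of this model: how small can a library be, if it has to represent $T$ given targets? There are two immediate solutions. We can use the targets themselves as sources, or we can use $\lceil d/2\rceil+1$ sources whose eigenprojections span all symmetric matrices. Targets that commute can share a source, but it is not apparent that unrelated targets can share anything.

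This paper shows that they can. The number of sources needed in the worst case is asymptotic to
\begin{equation}
\label{eq:mu}
\mu=\mu(d,T)=\frac{T(d+2)}{d+2T}.
\end{equation}
Sharing first becomes possible for all targets when $T$ is of order $\sqrt d$. At $T=d/2$ it saves a factor of two, asymptotically, over both immediate solutions.

The lower bound $\mu$ is a parameter count, and our contribution is the matching upper bound. Having enough parameters does not make a real polynomial system solvable, and we need a solution for every right-hand side. We let the source eigenbases approach one another, which turns the problem into a bilinear system on the edges of a complete graph. We then construct a zero of this system at which the differential is onto. Homogeneity carries the local solutions to all targets.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} contains the formulation, the construction and further analysis. Section~\ref{sec:num} evaluates the bounds in concrete dimensions, and Section~\ref{sec:concl} concludes. The proofs are in the Appendices.

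\section{Related Work}
\label{sec:related}

\subsection{Transfer and compositional metric learning}
Zha et al.~\cite{Zha} and Zhang and Yeung~\cite{ZY} use source metrics to regularize a full target matrix. DTDML~\cite{LLTX} also uses them to restrict the hypothesis space. Its analysis gives a generalization bound, while membership of the target in that space is an assumption. Shi, Bellet and Sha~\cite{SBS} let several tasks share a dictionary of rank-one metrics with nonnegative weights. For dictionaries made of eigenbases, we show that the sign constraint changes the answer to our question.

\subsection{Rank and measurement settings}
Our problem concerns the shortest decomposition of a tuple of symmetric matrices into commuting tuples, so it is an instance of rank with respect to a variety. Blekherman and Teitler~\cite{BT} proved that the maximal real rank is at most twice the smallest typical rank. The factor two is attained by some varieties~\cite{BS}. Here it gives nothing beyond the immediate solutions, because $2\mu\ge\min\{T,d/2+1\}$.

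For Hermitian matrices, the same rank is the least number of projective measurement settings needed for a family of observables. Huang, Yang and Zhou~\cite{HYZ} recently studied this number for prescribed families. They obtain lower bounds from dimension counting and block structure, and show for instance that nine collective spin moments of two qubits need exactly four settings. We have seen only part of their preprint, and we claim neither this formulation nor the parameter count as new. We know of no earlier upper bound for arbitrary families that improves on $\min\{T,d+1\}$, or on its real analogue, by a constant factor.

Three ideas in our proof come from elsewhere. That a quadratic map with a regular zero is onto is classical~\cite{AK}. The case $r=0$ of the linear map (\ref{eq:J}) below is given by the frame matrix of Whiteley~\cite{Wh}. Hall's theorem was used to certify the rank of a Jacobian in the study of interference alignment~\cite{RLL}.

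\textbf{Notations:} Throughout, $d\ge2$, $T\ge1$ and $[n]=\{1,\ldots,n\}$. A metric is a real symmetric positive definite $d\times d$ matrix. Distances between matrices are in the Frobenius norm, and $[K,D]=KD-DK$. A \emph{regular zero} of a smooth map is a zero at which the differential is onto. A property holds \emph{generically} on a vector space if it holds outside the zero set of a nonzero polynomial. A linear map that depends polynomially on parameters, and is onto for one value of them, is generically onto. Finitely many generic properties can be satisfied together.

\section{The number of source metrics}
\label{sec:main}

\subsection{Problem formulation}
We take source metrics $A_1,\ldots,A_m$ with simple spectra, so that their eigenprojections are well defined. Let $U_p\in O(d)$ be an eigenbasis of $A_p$. Every orthonormal basis arises in this way. The matrices available to DTDML form the space
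\begin{equation}
\label{eq:L}
\cL=\Big\{\sum_{p=1}^mU_pD_pU_p^\top:\ D_p\text{ real diagonal}\Big\}.
\end{equation}

\begin{defn}
The sources \emph{serve} the target metrics $M_1,\ldots,M_T$ if every $M_t$ lies in $\cL$. Let $m^*(d,T)$ be the least $m$ such that every $T$-tuple of metrics is served by some $m$ sources. Let $m^\circ(d,T)$ be the least $m$ for which this is true on a nonempty open set of tuples.
\end{defn}

The sources may depend on the tuple, but are common to its members. Our main result is the following.

\begin{thm}
\label{thm:main}
For all $d\ge2$ and $T\ge1$,
\begin{equation}
\label{eq:main}
\lceil\mu\rceil\le m^*(d,T)\le1+\bigg\lceil\frac{T(d+12\sqrt d+4)}{d+2T}\bigg\rceil.
\end{equation}
The upper bound can be achieved with all sources in any given neighborhood of any given metric. The tuples served by fewer than $\mu$ sources have Lebesgue measure zero.
\end{thm}

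\begin{coro}
\label{cor}
We have $m^*=\lceil\mu\rceil=T$ if $2T(T-2)<d$, and $m^*<T$ if $T\ge7\sqrt d+4$. For every $T$,
\begin{equation}
\label{eq:ratio}
\mu\le m^*(d,T)\le(1+20/\sqrt d)\,\mu.
\end{equation}
\end{coro}

Both statements are proved in Appendix~\ref{app:main}, from the three lemmas below.

\subsection{Construction procedure}
Consider the standard basis together with $s$ nearby bases $e^{\epsilon K_p}$, where $K_p$ is antisymmetric. Let $\Theta_i\in\R^{T\times s}$ collect the coefficients of the $i$-th vectors of these $s$ bases, with one row per target. Let $k_{ij}\in\R^s$ collect their rotation angles in the $(i,j)$ plane. To first order in $\epsilon$, the off-diagonal entries of the represented matrices are given by
\begin{equation}
\label{eq:B}
\cB(\Theta,k)=\big((\Theta_i-\Theta_j)k_{ij}\big)_{1\le i<j\le d}\in(\R^T)^{\binom d2}.
\end{equation}

\begin{lema}
\label{lem:lift}
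If $\cB$ has a regular zero, then any $T$ metrics are served by $s+1$ sources, which can be chosen in any neighborhood of any given metric.
\end{lema}

The differential of $\cB$ is built from linear maps of the form
\begin{equation}
\label{eq:J}
J_{\Psi,k}(\Phi,w)=\big((\Phi_i-\Phi_j)k_{ij}+(\Psi_i-\Psi_j)w_{ij}\big)_{i<j},
\end{equation}
where $i,j\in[q]$. The parameters are $\Psi_i\in\R^{T\times r}$ and $k_{ij}\in\R^b$, and the variables are $\Phi_i\in\R^{T\times b}$ and $w_{ij}\in\R^r$.

\begin{lema}
\label{lem:onto}
Let $q,b\ge1$ and $r\ge0$ be integers with
\begin{equation}
\label{eq:cond}
2T(b-1)\ge q(T-r).
\end{equation}
Then $J_{\Psi,k}$ is onto $(\R^T)^{\binom q2}$ for some $(\Psi,k)$.
\end{lema}

Lemma~\ref{lem:onto} provides surjectivity at generic parameters, but a generic point is not a zero of $\cB$. To obtain both, we give each pair $\{i,j\}$ a small set of columns on which $\Theta_i$ and $\Theta_j$ agree, and we support $k_{ij}$ there. The next lemma arranges these sets so that the differential splits into blocks, each of which still has arbitrary parameters.

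\begin{lema}
\label{lem:design}
Let $\Pi_a$ be finitely many partitions of $[d]$ such that any two distinct points share a block in exactly one of them. Suppose that the blocks of $\Pi_a$ have size at most $q_a$, and that integers $b_a\ge1$ satisfy
\begin{equation}
\label{eq:design}
\sum_ab_a\le s,\qquad 2T(b_a-1)\ge q_a(T-s+b_a)
\end{equation}
for all $a$. Then $\cB$ has a regular zero.
\end{lema}

Such partitions come from an affine plane. Take a prime $P\ge\sqrt d$, put $q=\lceil d/P\rceil\le P$, and identify $[d]$ with a subset of $\{0,\ldots,q-1\}\times\Z_P$. For $a\in\Z_P$, let $\Pi_a$ group the points $(x,y)$ by the value of $y-ax$. Let $\Pi_\infty$ group them by $x$. Two points with different $x$ determine exactly one slope $a$, and two distinct points with equal $x$ share a block only in $\Pi_\infty$. We may take $q_a=q$ for $a\in\Z_P$ and $q_\infty=P$. These $P+1$ partitions therefore satisfy
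\begin{equation}
\label{eq:sizes}
\max_aq_a\le P,\qquad\sum_aq_a\le d+2P.
\end{equation}

\subsection{Theoretical analysis}
\subsubsection{An open set of targets}
If we do not insist on all targets, the parameter count is correct to within one.

\begin{thm}
\label{thm:typ}
For all $d\ge2$ and $T\ge1$,
\begin{equation}
\lceil\mu\rceil\le m^\circ(d,T)\le\Big\lceil\frac{T(d+4)}{d+2T}\Big\rceil\le\lceil\mu\rceil+1.
\end{equation}
\end{thm}

\subsubsection{Approximate representation}
With a fixed fraction fewer than $\mu$ sources, the worst-case error is a fixed fraction of that of the best scaled Euclidean metrics. Thus the law also governs approximation with vanishing relative error.

\begin{thm}
\label{thm:approx}
Let $0<\eta<1$ and $1\le m\le(1-\eta)\mu$. There are metrics $M_1,\ldots,M_T$ such that, for every choice of $m$ sources,
\begin{equation}
\sum_t\dist(M_t,\cL)^2\ge e^{-26/\eta}\sum_t\dist(M_t,\R I)^2>0.
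\end{equation}
\end{thm}

\subsubsection{Nonnegative coefficients}
The saving depends on the signed coefficients that DTDML allows.

\begin{thm}
\label{thm:pos}
For all $d\ge2$ and $T\ge1$, there are $T$ metrics that cannot be served by fewer than $T$ sources if the $D_p$ in (\ref{eq:L}) must be nonnegative.
\end{thm}

\subsubsection{Hermitian matrices}
Let $m^*_{\mathbb C}(d,T)$ be the least $m$ such that any $T$ Hermitian matrices lie in the real span of the rank-one projections of some $m$ orthonormal bases of $\mathbb C^d$.

\begin{thm}
\label{thm:herm}
For all $d\ge2$ and $T\ge1$,
\begin{equation}
\frac{T(d+1)}{d+T}\le m^*_{\mathbb C}\le1+\bigg\lceil\frac{T(d+12\sqrt d+4)}{d+T}\bigg\rceil.
\end{equation}
\end{thm}

\begin{remk}
Using also $m^*_{\mathbb C}\le T$ when $T\le\sqrt d$, we get $m^*_{\mathbb C}=(1+o(1))Td/(d+T)$ uniformly in $T$. In particular, the expectations of any $d$ observables are linear functions of the outcome probabilities of $d/2+O(\sqrt d)$ projective measurements. Full tomography needs at least $d+1$.
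\end{remk}

\begin{remk}
Lemma~\ref{lem:lift} also gives the spanning bound quoted in Section~\ref{sec:intro}. The complete graph on $[d]$ splits into $s=\lceil d/2\rceil$ forests~\cite{NW}. Taking $\Theta=0$, and $k_{ij}$ equal to the $p$-th unit vector on the $p$-th forest, gives a regular zero for every $T$.
\end{remk}

\section{Numerical evaluation}
\label{sec:num}
The constants in (\ref{eq:main}) are not optimized, and applying Lemma~\ref{lem:design} directly gives better values. Table~\ref{tab} treats the three feature dimensions used in~\cite{LLTX}, with $T=d/2$. We use the affine partitions with $b_a=b$ for $a\in\Z_P$, so each upper bound can be checked by substitution in (\ref{eq:design}). The value of $m^\circ$ is exact by Theorem~\ref{thm:typ}, and it is a lower bound for $m^*$. For instance, any $250$ metrics on $\R^{500}$ are served by $146$ sources, and almost all such families need at least $126$.

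\begin{table}[!t]
\caption{Sources needed for $T=d/2$ targets. The immediate solutions use $T$ and $T+1$ sources.}
\label{tab}
\centering
\begin{tabular}{c|c||c|c|c|c|c||c|c}
\hline
$d$&$T$&$P$&$q$&$b$&$b_\infty$&$s$&$m^\circ$&$m^*\le$\\
\hline
128&64&13&10&3&4&43&33&44\\
256&128&17&16&4&5&84&65&85\\
500&250&23&22&6&7&145&126&146\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Discussion}
\label{sec:concl}
Up to a relative error $O(d^{-1/2})$, the worst $T$ target metrics need only as many source eigenbases as the parameter count demands. Relatedness between tasks plays no role in this capacity, while signed coefficients are essential.

These are results about representation. They do not say that sources learned from data have the required eigenvectors, and they give no useful bound on the coefficients, which may be large because the bases nearly coincide. Two questions remain open: 1) whether $m^*-\mu$ is bounded; 2) how many sources are needed under a budget on $\|\theta\|_1$. The least possible budget for a target is its trace. This forces nonnegative coefficients, so Theorems~\ref{thm:pos} and~\ref{thm:main} describe the two ends of that trade-off.

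\appendices

\section{Proof of Lemma \ref{lem:lift}}
\label{app:lift}
\begin{IEEEproof}
Let $A_0$ be the given metric. After a small perturbation and an orthogonal change of coordinates, we may assume that it is diagonal with distinct entries.

Let $D_{pt}$ be diagonal with $i$-th entry $(\Theta_i)_{tp}$. Let $K_p$ be antisymmetric with $(K_p)_{ij}=-(k_{ij})_p$ for $i<j$. Then $\sum_p[K_p,D_{pt}]$ has zero diagonal, and its $(i,j)$ entry is the $t$-th coordinate of $(\Theta_i-\Theta_j)k_{ij}$.

Introduce diagonal matrices $\Lambda_1,\ldots,\Lambda_T$, put $z=(\Lambda,\Theta,k)$, and define a tuple $G(\epsilon,z)$ of symmetric matrices by
\begin{equation}
\label{eq:G}
G_t=\Lambda_t+\frac1\epsilon\sum_{p=1}^s\big(e^{\epsilon K_p}D_{pt}e^{-\epsilon K_p}-D_{pt}\big).
\end{equation}
This extends analytically to $\epsilon=0$, where its diagonal part is $\Lambda$ and its off-diagonal part is $\cB(\Theta,k)$. Hence $G(0,\cdot)$ has a regular zero $z_0$. By the implicit function theorem, there is a continuous map $z(\epsilon,Y)$, defined near $(0,0)$, with $z(0,0)=z_0$ and $G(\epsilon,z(\epsilon,Y))=Y$.

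Take $Y=(\epsilon M_1,\ldots,\epsilon M_T)$ with $\epsilon>0$ small. By (\ref{eq:G}), each $\epsilon M_t$, and so each $M_t$, lies in the space $\cL$ of the bases $I,e^{\epsilon K_1},\ldots,e^{\epsilon K_s}$. These are eigenbases of $A_0$ and of the metrics $e^{\epsilon K_p}A_0e^{-\epsilon K_p}$. The $K_p$ stay bounded, so these metrics tend to $A_0$ as $\epsilon\to0$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:onto}}
\begin{IEEEproof}
The case $q=1$ is vacuous, so let $n=\lfloor q/2\rfloor\ge1$. By leaving columns unused, we may replace $r$ by $\min\{r,T\}$ and $b$ by $\min\{b,n+1\}$. Put $c=T-r$. After these replacements,
\begin{equation}
\label{eq:red}
0\le c\le T,\qquad b\le n+1,\qquad T(b-1)\ge nc.
\end{equation}
Label the vertices by $\Z_q$. Write each unordered pair as $\{i,i+l\}$ with $l\in[n]$, choosing one of the two ways when $2l=q$. Reversing a pair only changes the sign of its component in (\ref{eq:J}).

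\emph{Step 1: admissible columns.}
For $p\in[b]$, put $g_p=\lfloor pq/b\rfloor\bmod q$. Let $h_p(i)\in\{0,\ldots,q-1\}$ be the residue of $i-g_p$. Call $p$ admissible for $(i,l)$ if $g_p\notin\{i+1,\ldots,i+l\}$. In that case,
\begin{equation}
\label{eq:h}
h_p(i+l)=h_p(i)+l.
\end{equation}
The inadmissible $p$ correspond, modulo $b$, to the integers in a half-open interval of length $lb/q$. So at least $b-\lceil lb/q\rceil$ columns are admissible. We claim that
\begin{equation}
\label{eq:adm}
b-\lceil lb/q\rceil\ge(b-1)(n-l+1)/n.
\end{equation}
With $j=\lceil lb/q\rceil-1$, this says $jn\le(b-1)(l-1)$, which is clear if $j=0$. If $j\ge1$, then $lb\ge2jn+1$. Since $l\le n$ and $b\le n+1$, this forces $b\ge3$ and $l\ge2$. If $l=2$, it forces $b=n+1$ and $j=1$, and equality holds. If $l\ge3$, then
\[
2(b-1)(l-1)=lb-2+(l-2)(b-2)\ge2jn.
\]
This proves (\ref{eq:adm}).

\emph{Step 2: assigning rows.}
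Fix $i$. Form a bipartite graph with $c$ copies of each $l\in[n]$ on the left and $T$ copies of each $p\in[b]$ on the right, joining them when $p$ is admissible for $(i,l)$. A nonempty set of left vertices with smallest label $l$ has at most $c(n-l+1)$ elements. By (\ref{eq:red}) and (\ref{eq:adm}), it has at least that many neighbors. Hall's theorem gives a matching that covers the left side.

Merging the copies turns this matching into a bipartite multigraph with left degrees $c\le T$ and right degrees at most $T$. By K\"onig's edge coloring theorem, its edges can be colored by $[T]$ so that each color class is a matching. Let $C_{il}\subseteq[T]$ be the set of $c$ colors at $l$.

For each $t$, the labels $l$ with $t\in C_{il}$ are thus matched to distinct admissible columns. Choose generic vectors $\kappa_{il}\in\R^b$ supported on the columns admissible for $(i,l)$. Then
\begin{equation}
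\label{eq:ind}
(\kappa_{il})_{l:\,t\in C_{il}}\ \text{is linearly independent for every }t,
\end{equation}
because for each single $t$ the unit vectors of the matched columns have this property.

\emph{Step 3: a single vertex.}
Consider the linear map
\[
S_i(X,w_1,\ldots,w_n)=\big(X\kappa_{il}+(\Psi_i-\Psi_{i+l})w_l\big)_{l\in[n]},
\]
where $X\in\R^{T\times b}$. The vertices $i,i+1,\ldots,i+n$ are distinct. We may therefore take $\Psi_i=0$ and let the columns of $\Psi_{i+l}$ be the $r$ unit vectors $e_t$ with $t\notin C_{il}$. By (\ref{eq:ind}), row $t$ of $X$ can give arbitrary values to the coordinates $(l,t)$ with $t\in C_{il}$. The $w_l$ then set all the other coordinates. So $S_i$ is onto for this $\Psi$, and hence for generic $\Psi$. Fix one $\Psi$ for which all the $S_i$ are onto.

\emph{Step 4: separating the vertices.}
For $\tau>0$, put $H_i=\mathrm{diag}(\tau^{h_1(i)},\ldots,\tau^{h_b(i)})$. Give the pair $\{i,i+l\}$ the vector $k=H_i^{-1}\kappa_{il}$, and make the invertible substitution $\Phi_i=X_iH_i$. By (\ref{eq:h}), the component of $J_{\Psi,k}$ at this pair becomes
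\[
(X_i-\tau^lX_{i+l})\kappa_{il}+(\Psi_i-\Psi_{i+l})w_{il}.
\]
At $\tau=0$, this is the direct sum of the maps $S_i$, with the duplicate components for $2l=q$ omitted. That map is onto, and it remains onto for small $\tau>0$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:design}}
\label{app:design}
\begin{IEEEproof}
Choose disjoint sets $I_a\subseteq[s]$ with $|I_a|=b_a$. Let $\mathcal V$ be the vector space of all $(\Theta,k)$ with the following property: whenever $i<j$ share a block of $\Pi_a$, the matrices $\Theta_i$ and $\Theta_j$ agree on the columns $I_a$, and $k_{ij}$ is supported on $I_a$. Then $\cB$ vanishes on $\mathcal V$. The differential of $\cB$, taken in all directions and not only along $\mathcal V$, has components
\[
(\dot\Theta_i-\dot\Theta_j)k_{ij}+(\Theta_i-\Theta_j)\dot k_{ij}.
\]

Fix a block $Q$ of $\Pi_a$. At a point of $\mathcal V$, the components with $i,j\in Q$ involve only the columns $I_a$ of $\dot\Theta_i$ for $i\in Q$, and the vectors $\dot k_{ij}$ for $i,j\in Q$. These sets of variables are disjoint for different $(a,Q)$, and each component belongs to exactly one $(a,Q)$. So the differential is a direct sum. The summand of $(a,Q)$ is the map (\ref{eq:J}) with
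\[
(q,b,r)=(|Q|,\,b_a,\,s-b_a),
\]
where $\Psi_i$ is $\Theta_i$ with the columns $I_a$ deleted.

The points of $Q$ lie in distinct blocks of every other partition. Hence the parameters $\Psi_i$ and $k_{ij}|_{I_a}$, for $i,j\in Q$, take all possible joint values as $(\Theta,k)$ ranges over $\mathcal V$. Condition (\ref{eq:cond}) is automatic if $T-s+b_a<0$, and otherwise follows from (\ref{eq:design}) and $|Q|\le q_a$. By Lemma~\ref{lem:onto}, the summand is onto at some point of $\mathcal V$, and so generically on $\mathcal V$. There are finitely many summands, so a generic point of $\mathcal V$ is a regular zero.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}
\label{app:main}
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The space $\cL$ contains $I$. So a tuple is served by $m$ sources exactly when its traceless part is in the image of
\begin{equation}
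\label{eq:F}
F(U,D)=\Big(\sum_{p=1}^mU_pD_{pt}U_p^\top\Big)_{t\in[T]},
\end{equation}
where $U_p\in O(d)$ and the $D_{pt}$ are traceless and diagonal. The domain and the space of traceless tuples have dimensions
\begin{equation}
\label{eq:dims}
\begin{split}
\nu&=m(d-1)(d+2T)/2,\\
N&=T(d-1)(d+2)/2,
\end{split}
\end{equation}
so $\nu/N=m/\mu$. If $m<\mu$, the image of this smooth map has measure zero. This proves the last assertion and $m^*\ge m^\circ\ge\lceil\mu\rceil$.

For the upper bound, let $s$ be the ceiling on the right of (\ref{eq:main}). By Lemma~\ref{lem:lift}, it suffices to find a regular zero of $\cB$. If $s\ge T$, take $k=0$ and $\Theta_j=j\,[I_T\ \,0]$.

Assume $s<T$. By Bertrand's postulate there is a prime $P\in[\sqrt d,2\sqrt d]$. Then
\begin{equation}
\label{eq:s}
T(d+6P+4)\le s(d+2T),
\end{equation}
and $s<T$ gives $T>3P$. Use the affine partitions with
\[
b_a=1+\Big\lceil\frac{q_a(T-s+1)}{2T-P}\Big\rceil.
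\]
Since $q_a\le P$, we have $(b_a-1)(2T-q_a)\ge q_a(T-s+1)$, which is the second condition in (\ref{eq:design}). By (\ref{eq:sizes}), (\ref{eq:s}) and $d\le P^2$,
\begin{align*}
&(2T-P)\sum_ab_a\\
&\quad\le2(P+1)(2T-P)+(d+2P)(T-s+1)\\
&\quad=T(d+6P+4)+(d-2P^2)-s(d+2P)\\
&\quad\le s(2T-2P).
\end{align*}
Thus $\sum_ab_a\le s$, and Lemma~\ref{lem:design} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
The spectral theorem gives $m^*\le T$, and $\mu>T-1$ is equivalent to $2T(T-2)<d$. The right side of (\ref{eq:main}) is at most $T-1$ exactly when $T(T-6\sqrt d-4)\ge d$, which holds for $T\ge7\sqrt d+4$.

If $T\le\sqrt d$, then $m^*/\mu\le T/\mu\le1+2/\sqrt d$. If $T>\sqrt d$, then $\mu\ge\sqrt d/2$, because $\mu$ increases with $T$ and $2\sqrt d\le d+2$. In this case (\ref{eq:main}) gives
\[
m^*\le(1+14/\sqrt d)\mu+2\le(1+18/\sqrt d)\mu.
\]
This proves (\ref{eq:ratio}).
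\end{IEEEproof}

\section{Proof of Theorem \ref{thm:typ}}
\begin{IEEEproof}
The first inequality was proved in Appendix~\ref{app:main}, and the last holds because $2T/(d+2T)<1$. Let $m=\lceil T(d+4)/(d+2T)\rceil\ge2$. Then $(q,b,r)=(d,m-1,m)$ satisfies (\ref{eq:cond}). Take $(\Psi,k)$ from Lemma~\ref{lem:onto}. As in Appendix~\ref{app:lift}, encode $\Psi$ and $\Phi$ by diagonal matrices $D_{pt}$ and $E_{pt}$, and encode $k$ and $w$ by antisymmetric matrices $K_p$ and $W_p$.

Consider the map (\ref{eq:F}) without the trace restriction, at the point with these $D_{pt}$, with $U_p=e^{\epsilon K_p}$ for $p<m$, and with $U_m=I$. For diagonal $\Lambda_t$, take the tangent vector given by $\dot U_p=U_pW_p$ and
\[
\dot D_{pt}=\frac{E_{pt}}\epsilon\ \ (p<m),\qquad\dot D_{mt}=\Lambda_t-\sum_{p<m}\frac{E_{pt}}\epsilon.
\]
Its image under the differential is linear in $(\Lambda,\Phi,w)$. As $\epsilon\to0$, this linear map converges to
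\[
\Big(\Lambda_t+\sum_{p<m}[K_p,E_{pt}]+\sum_{p\le m}[W_p,D_{pt}]\Big)_{t\in[T]}.
\]
The limit has diagonal part $\Lambda$ and off-diagonal part $J_{\Psi,k}(\Phi,w)$, so it is onto. Hence the differential is onto for small $\epsilon$, and the image of the map has an interior point. The image is invariant under adding multiples of $I$, so it contains an open set of tuples of metrics.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:approx}}
\begin{IEEEproof}
We use the following bound of Basu, Pollack and Roy~\cite{BPR}. Let $V\subseteq\R^n$ be a variety of real dimension $\nu$, defined by polynomials of degree at most $\delta$. Then any $S$ polynomials of degree at most $\delta$ realize at most
\[
\sum_{j=0}^\nu\binom Sj4^j\,\delta(2\delta-1)^{n-1}
\]
sign patterns in $\{-1,0,1\}^S$ on $V$.

Identify the traceless tuples isometrically with $\R^N$. The domain of (\ref{eq:F}) is defined by quadrics in $n=md^2+mT(d-1)\le4\nu$ variables, and $\nu\le(1-\eta)N$ by (\ref{eq:dims}). The coordinates $F_i$ have degree at most three. Let $R=\lceil e^{12/\eta}\rceil$, and consider the $NR$ polynomials $F_i-h$ with $h\in[R]$. Since $\sum_{j\le\nu}\binom{NR}j\le e^NR^\nu$, they realize at most $(2500e)^NR^\nu$ sign patterns.

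Each pattern determines the point $z\in[R]^N$ with $z_i=\min\{R,\max\{1,\lceil F_i\rceil\}\}$. For $a\in[R]^N$ we have $|z_i-a_i|\le|F_i-a_i|+1$. Hence $\|F-a\|_2\le\sqrt N$ implies $\|z-a\|_1\le2N$. The number of integer vectors of $\ell_1$ norm at most $2N$ is at most $4^N(\sum_{x\in\Z}2^{-|x|})^N=12^N$. So at most
\[
(30000e)^NR^{(1-\eta)N}<R^N
\]
points of $[R]^N$ lie within $\sqrt N$ of a point of the image of $F$.

Choose any other $a\in[R]^N$. Its distance from the image is at least $\sqrt N\ge\|a\|_2/R$, and $R\le e^{13/\eta}$. View $a$ as a tuple $(a_t)$ of traceless matrices, and put $M_t=a_t+\lambda I$ with $\lambda$ large. Then $\dist(M_t,\R I)=\|a_t\|_F$, and $\dist(M_t,\cL)$ is the distance from $a_t$ to the traceless part of $\cL$. Summing the squares gives the claim.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:pos}}
\begin{IEEEproof}
Choose unit vectors $v_1,\ldots,v_T$, no two of which are parallel or orthogonal. Suppose that for every $\epsilon>0$ the metrics $v_tv_t^\top+\epsilon I$ are served by $T-1$ sources with nonnegative coefficients. The coefficients of each target sum to its trace $1+d\epsilon$. By compactness, letting $\epsilon\to0$ gives $T-1$ orthonormal bases with
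\[
v_tv_t^\top=\sum_r\theta_{tr}u_ru_r^\top,\qquad\theta_{tr}\ge0.
\]
Evaluating both sides on $v_t^\perp$ shows that $u_r=\pm v_t$ whenever $\theta_{tr}>0$. So each $v_t$ belongs, up to sign, to one of the bases. No basis can contain two of them, which is a contradiction.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:herm}}
\begin{IEEEproof}
Orthonormal bases of $\mathbb C^d$ modulo phases form a manifold of dimension $d(d-1)$. The count in Appendix~\ref{app:main} becomes $m(d-1)(d+T)\ge T(d^2-1)$, which is the lower bound.

For the upper bound, keep $\Theta_i$ real in (\ref{eq:B}) and let $k_{ij}\in\mathbb C^s$. The proof of Lemma~\ref{lem:lift} applies with $K_p$ skew-Hermitian and zero on the diagonal, so we again need only a regular zero. Let $s$ be the ceiling in the statement. If $s\ge T$, take $k=0$ and $\Theta_j=j\,[I_T\ \,0]$ as before. Otherwise take a prime $P\in[\sqrt d,2\sqrt d]$. Then $T(d+6P+4)\le s(d+T)$, and so $T>6P$.

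In Appendix~\ref{app:design}, let $I_a$ consist of two halves of $b_a$ columns each. Require $k_{ij}$ to be real on the first half and purely imaginary on the second. The real and imaginary parts of each summand are then two maps (\ref{eq:J}) in disjoint variables, with the same $\Psi$ and with $r=s-2b_a$. Both are generically onto under (\ref{eq:cond}). So a regular zero exists provided that
\[
2\sum_ab_a\le s,\qquad2T(b_a-1)\ge q_a(T-s+2b_a).
\]
For the affine partitions, the choice
\[
b_a=1+\Big\lceil\frac{q_a(T-s+2)}{2(T-P)}\Big\rceil
\]
satisfies the second condition because $q_a\le P$. The first follows from
\begin{align*}
&2(T-P)\sum_ab_a\\
&\quad\le4(P+1)(T-P)+(d+2P)(T-s+2)\\
&\quad=T(d+6P+4)+2(d-2P^2)-s(d+2P)\\
&\quad\le s(T-2P).
\end{align*}
Hence $s+1$ bases suffice.
\end{IEEEproof}

\end{document}
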